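# Cell-by-Cell Guarantees for the CTA Problem on Network Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Controlled tabular adjustment (CTA) protects a statistical table by moving all of its $s$ sensitive cells out of prescribed intervals while keeping the table additive. It is easy to check whether each sensitive cell can be moved on its own within given cell tolerances, but hard to move them all together. We determine the gap between these two tasks for network tables, which include two-way and one-hierarchical two-way tables. Suppose that, within symmetric tolerances, each sensitive cell can be protected on its own, even when any one other sensitive cell is held fixed. We prove that all of them can then be protected together, in polynomial time, with every cell moving by at most $O(\log s)$ times its tolerance. For weighted Euclidean distances the factor is $O(\sqrt{\log n})$, where $n$ is the number of adjustable cells. Both orders are optimal, and without the condition on the second cell the first factor can be $\Omega(s/\log s)$. We also obtain a weighted nowhere-zero flow theorem. If no edge of a graph has more than a fraction $\theta$ of the weight of any cut containing it, with $\theta$ bounded away from $1/2$ from below, then some circulation has absolute value between 1 and $O(1+\theta\log n)$ times the weight on every edge. This order is optimal too. The upper bounds use the recent strong thin tree theorem.

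**keywords** Controlled Tabular Adjustment, Statistical Disclosure Control, Nowhere-Zero Flows, Thin Trees, Plank Problem

## 1 Introduction

A statistical office that publishes a table must conceal the cells that would expose a respondent, and must keep the other cells close enough to the truth to be useful (Hundepool et al. 2012). One option is to withhold values, by suppressing cells or replacing them with intervals (Fischetti and Salazar-González 2003). Many tables are then compatible with the release, and each sensitive cell may be protected by a different one. *Controlled Tabular Adjustment* (CTA; Dandekar and Cox 2002, Castro 2006) instead releases a single additive table, which must be far from the truth in all the sensitive cells at once.

This requirement makes CTA difficult. Each sensitive cell may go up or down, and for large tables even a first feasible solution can be hard to find (González and Castro 2011). Castro, Frangioni and Gentile (2014) studied CTA with the $L_2$ distance, largely because that distance leaves fewer cells with large relative deviations. They strengthened its continuous relaxation by perspective reformulations, and found that instances with many sensitive cells and symmetric protection levels remain hard. Their work leads to a question that precedes the choice of a distance. If the sensitive cells can be protected one at a time with no large deviation anywhere, can they be protected all together in the same way?

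To our knowledge, the only earlier answer for arbitrary levels comes from the plank theorem of Ball (1991), which loses a factor equal to the number $s$ of sensitive cells. The semidefinite rounding of Luo et al. (2007) likewise loses $O(s)$ in Euclidean distance.

Much more is known for uniform data. The deviations of a two-way table form a circulation in a graph, a viewpoint long used for cell suppression (Gusfield 1988). Symmetric CTA is then the undirected flow problem with lower bounds, which is NP-complete (Itai 1978). When every cell has level 1, it asks for a *nowhere-zero flow*. Every bridgeless graph has one with absolute values in $[1,5]$ (Seymour 1981, improving Jaeger 1979). Every $k$-edge-connected graph has one with absolute values in $[1,1+O(1/k)]$ (Lovász et al. 2013, following Thomassen 2012; see Jafari 2026 for better constants). Jaeger et al. (1992) showed that in 3-edge-connected graphs, flows over small groups can avoid an arbitrary forbidden value on each edge. Chandrasekaran et al. (2025) added costs to nowhere-zero flows, but kept unit lower bounds. In magnitude tables, however, cell values and protection levels range over many scales.

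In this paper we answer the question for network tables with arbitrary levels and symmetric tolerances. The answer depends on a familiar figure of disclosure control, the *insider*: a respondent who knows one sensitive cell and uses it to attack another.

- If each sensitive cell can be protected on its own against one insider, then all of them can be protected together within $O(\log s)$ times the tolerances. In any weighted $L_2$ distance the factor is $O(\sqrt{\log n})$, where $n$ counts the adjustable cells (Theorem 1).
- Suppose that every cell must move in proportion to its value, and that no cell has more than a fraction $\theta$ of any cut containing it. For $\theta\le\theta_1<1/2$ and $n\ge 2/\theta$, the worst-case ratio of the largest to the smallest relative deviation is $\Theta(1+\theta\log n)$. It tends to 1 when $\theta\log n\to0$ (Theorems 2 and 3).
- The logarithms in Theorem 1 are necessary (Theorem 3). Without the insider condition the loss can be $\Omega(s/\log s)$, and without the network structure it can be $\sqrt s$ (Sections 4.2 and 4.3).

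We rely on the following theorem, the strong form of a conjecture of Goddyn (2004).

**Thin tree theorem** (OpenAI 2026a,b). *There is an absolute constant $\tau$ such that every loopless $k$-edge-connected multigraph has a spanning tree containing at most a fraction $\tau/k$ of the edges of every cut. Such a tree can be found in deterministic polynomial time.*

We take $\tau$ to be a positive integer. These sources are preprints, so we note that our constants are polynomial in $\tau$. Using the earlier bound $\tau=(\log\log n)^{O(1)}$ of Anari and Oveis Gharan (2015) instead, all our existence statements hold with the constant $C$ below replaced by $(\log\log n)^{O(1)}$.

## 2 Formulation of the CTA problem and of the two audits

We work with the deviations $z$ of the released values from the true ones. They satisfy the table relations $Az=0$. A *network table* is one whose relations can be written with $A$ the node-arc incidence matrix of a loopless directed multigraph $G=(V,E)$. The cells are then the edges, and $z$ is a circulation. For a two-way table with fixed totals, the nodes are the rows and columns, and each cell joins its row to its column. Two-way tables with adjustable totals, and those with one hierarchical variable (1H2D), are also network tables (Castro 2007).

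An instance consists of the following elements:

- a set $S\subseteq E$ of $s\ge1$ sensitive cells, with complement $U=E\setminus S$;
- for each $e\in S$, a level $p_e>0$ and an open interval $I_e$ of length at most $2p_e$;
- a tolerance $c_e>0$ for each of the $n=|E|$ cells. Cells that may not move, such as structural zeros and fixed totals, are left out of $E$.

A circulation is *protected* if $z_e\notin I_e$ for all $e\in S$. Lower and upper protection levels $l_e,u_e$ correspond to $I_e=(-l_e,u_e)$ and $p_e=(l_e+u_e)/2$. The instance is *symmetric* if $I_e=(-p_e,p_e)$ for all $e\in S$.

For weights $w\ge0$ we put $\|z\|_w^2=\sum_e w_ez_e^2$. A *cut* is the set $\delta(X)$ of edges with exactly one end in $X\subseteq V$, and $c(D)=\sum_{e\in D}c_e$. Vector inequalities are componentwise, $\log$ has base 2, and data are rational in statements about running time.

The tolerances pass the *outsider audit* if

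$$c_e\ge p_e\quad\text{and}\quad c(D\setminus\{e\})\ge p_e\qquad\text{for all } e\in S \text{ and all cuts } D\ni e. \tag{1}$$

For $0<\varepsilon\le1$, they pass the *$\varepsilon$-insider audit* if, in addition,

$$c(D\setminus\{e,f\})\ge\varepsilon\min\{p_e,p_f\}\qquad\text{for all distinct } e,f\in S\text{ and all cuts } D\ni e,f. \tag{2}$$

By the max-flow min-cut theorem, (1) says that for each $e\in S$ some circulation with $|z|\le c$ has $z_e=p_e$. In a symmetric instance this is necessary for a protected circulation with $|z|\le c$ to exist. Given (1), condition (2) says that for distinct $e,f\in S$ some circulation with $|z|\le c$ has $z_f=0$ and $z_e=\varepsilon\min\{p_e,p_f\}$. Both audits can therefore be run with $O(s^2)$ maximum flow computations.

## 3 Cell-by-cell bounds for the CTA problem

The audits examine at most two sensitive cells at a time and involve no choice of protection senses. Nevertheless, they control the whole disjunctive problem.

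**Theorem 1** *There is an absolute constant $C$ such that the following holds for every network table whose tolerances satisfy (1) and (2).*

*(a) There is a protected circulation with $|z|\le C\varepsilon^{-1}\log(2s)\,c$.*

*(b) For every $w\ge0$ there is a protected circulation with*

$$\|z\|_w\le C\varepsilon^{-1}\sqrt{\log(2n)}\,\|c\|_w\qquad\text{and}\qquad |z|\le C\varepsilon^{-1}\log(2n)\,c .$$

*Both circulations can be found in deterministic polynomial time.*

The proof is in Appendix A. It treats the sensitive cells in blocks of comparable level, from the largest to the smallest. Condition (2) allows each block to be split into four classes, so that a cell can be moved without moving any other cell of its class. Thin trees then provide senses for a whole class at once, at a constant cost. Later moves are too small to undo earlier ones, and only logarithmically many blocks matter to a given cell or cut. In particular, the bounds do not depend on the ratio between the largest and the smallest level.

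Part (a) gives a polynomial sufficient condition for the feasibility of CTA with bounds $\bar l\le z\le\bar u$. It is enough that $\min\{-\bar l,\bar u\}/(C\log 2s)$ pass both audits with $\varepsilon=1$. In the same way, a suppression pattern that passes the audits with this margin can be turned into one adjusted table in which only the suppressed cells change.

Part (b) bears on the model (MIQP+) of Castro et al. (2014). That model writes $z=z^+-z^-$ and minimizes $\|t\|_w^2$ with $t=z^++z^-$. Consider a symmetric instance without cell bounds, with optimal value OPT. Its continuous relaxation has value $\sum_{e\in S}w_ep_e^2$, whatever the table relations are. Let $Q_0$ be the minimum of $\|t\|_w^2$ over all $t\ge0$ satisfying (1), and let $Q_\varepsilon$ be the minimum under (1) and (2). By the flow form of the audits, both are convex quadratic programs of polynomial size, and

$$Q_0\le \mathrm{OPT}\le C^2\varepsilon^{-2}\log(2n)\,Q_\varepsilon .$$

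The first inequality follows by taking $t=|z|$, and the second by applying (b) with $c=t$.

We next consider relative deviations, the measure of utility used by Castro et al. (2014). Say that positive cell values $a$ have *dominance at most $\theta$* if $a_e\le\theta\,a(D)$ for every cut $D$ and every $e\in D$. Let $\varphi(\theta,n)$ be the least number such that every network table with at most $n$ cells and dominance at most $\theta$ has a circulation with

$$a\le|z|\le\varphi(\theta,n)\,a .$$

After scaling by $\alpha$, such a circulation changes every cell by a fraction between $\alpha$ and $\alpha\varphi(\theta,n)$ of its value.

**Theorem 2** *There is an absolute constant $C$ such that, for $0<\theta<1/2$,*

$$\varphi(\theta,n)\le 1+C\,\frac{\sqrt\theta+\theta\log(2n)}{1-2\theta}.$$

The proof is in Appendix B. For $a\equiv1$, dominance at most $1/k$ means that every component is $k$-edge-connected, so this is a weighted counterpart of the flow theorems recalled in Section 1.

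Theorem 2 also identifies instances on which the perspective bound is accurate. Let all adjustable cells be sensitive, with $l=u=\alpha a$ and bounds that allow $|z|\le\alpha\varphi(\theta,n)a$. Then the optimum is at most $\varphi(\theta,n)^2\sum_ew_ep_e^2$. If $\theta\log n\to0$, a single adjusted table is thus asymptotically optimal for all weights at once.

## 4 Extremal instances

All instances in this section are symmetric. Those of Theorem 3(a) and Section 4.2 are described as graphs, but they are also two-way tables with fixed totals. Take a row for each node and a column for each edge. In that column give the two end rows the tolerance of the edge, and keep all other cells fixed. If the edge is sensitive, declare one of its two cells sensitive. The adjustments of this table are exactly the circulations of the graph, so the audits and the lower bounds carry over.

### 4.1 The logarithmic factors

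**Theorem 3** *(a) For every $k\ge1$ there is a network table with $s=(4^k-1)/3$ and $n=4^k+s$ that satisfies (1) and (2) with $\varepsilon=1$, and in which every protected circulation has*

$$\max_e |z_e|/c_e\ge k\qquad\text{and}\qquad \|z\|_w\ge\sqrt{3k/4}\;\|c\|_w\quad\text{for } w_e=c_e^{-2}.$$

*(b) If $0<\theta<1/2$ and $n\ge2/\theta$, then $\varphi(\theta,n)\ge(1+\theta\log_4n)/3$.*

*Proof.* We adapt to flows the diamond graphs that Newman and Rabinovich (2003) used for metric embeddings. Fix $0<\gamma\le1$ and an integer $r\ge1$. The network $\Delta_0(\beta)$ consists of $r$ parallel *base edges* of tolerance $\beta/r$ between two poles. The network $\Delta_k(\beta)$ has poles $o,o'$ and two further nodes $v,v'$. It has copies of $\Delta_{k-1}(\beta/2)$ from $o$ to $v$, from $v$ to $o'$, from $o$ to $v'$ and from $v'$ to $o'$. It also has a sensitive *chord* $vv'$ with level and tolerance $\gamma\beta$.

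By induction, the base edges of $\Delta_k(\beta)$ can carry a flow $\beta$ between its poles. They can therefore carry $\beta$ between $v$ and $v'$, half through each pole. So every cut containing the chord contains base edges of total tolerance at least $\beta$.

Take a protected circulation in $\Delta_k(1)$. The *load* of a copy of $\Delta_j(\beta)$ is the flow it carries from its first pole to its second, divided by $\beta$. If a copy has load $x$, conservation shows that its four children have loads $x+\xi,\ x+\zeta,\ x-\xi,\ x-\zeta$, in the order above. Its chord carries $(\xi-\zeta)\beta/2$, so $|\xi-\zeta|\ge2\gamma$.

Hence some child has absolute load at least $|x|+\gamma$. Moreover, the mean of the four squared loads is $x^2+(\xi^2+\zeta^2)/2\ge x^2+\gamma^2$. Among the $4^k$ copies of $\Delta_0$, one therefore has absolute load at least $\gamma k$, and the mean squared load is at least $\gamma^2k$.

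For (a), take $\gamma=r=1$ with non-sensitive base edges. The base edges alone ensure the cut conditions in (1) and (2). We have $\|z\|_w^2\ge k4^k$ and $\|c\|_w^2=n\le\frac43 4^k$.

For (b), take $\gamma=\theta$, $r=\lceil1/\theta\rceil$, $k=\lfloor\log_4(\theta n/2)\rfloor$ and $a=c$. The dominance is at most $\theta$, and there are at most $4^k(r+1)\le n$ edges. Thus $\varphi(\theta,n)\ge\max\{1,\theta k\}$. Finally, $\theta\log_4n\le\theta k+\theta(1+\log_4(2/\theta))\le\theta k+1$. ∎

### 4.2 The insider audit

For $0<\varepsilon\le1/4$ we give an instance that satisfies (1) and (2), has $s=\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$, and forces some cell to move by at least $1/(2\varepsilon)$ times its tolerance. Thus the exponent of $\varepsilon$ in Theorem 1(a) is optimal, and under (1) alone the loss can be $\Omega(s/\log s)$.

Put $\eta=2\varepsilon$ and $\pi_i=\eta(1+\eta)^i$. Let $m$ be least with $\pi_m\ge1$, so that $\pi_m<2$. Take a directed cycle of $4m$ sensitive edges whose levels run twice through $\pi_0,\pi_1,\dots,\pi_m,\dots,\pi_1$, with tolerances equal to levels. Add two hubs. Join each node where the level rises to the first hub, and each node where it falls to the second. These *spokes* are non-sensitive. The spoke between levels $\pi_{i-1}$ and $\pi_i$ has tolerance $\pi_i-\pi_{i-1}=\eta\pi_{i-1}$.

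*Condition (1).* The vector $c$ is a nonnegative combination of undirected cycles. Use the main cycle with coefficient $\pi_0$. For each $i\ge1$, use the edges of level at least $\pi_i$ together with the four spokes of index $i$, with coefficient $\pi_i-\pi_{i-1}$. A cycle meets every cut an even number of times, so (1) holds.

*Condition (2).* Let a cut contain the sensitive edges $e,f$, and note that $\varepsilon\min\{p_e,p_f\}\le\eta$. A third sensitive edge in the cut supplies $\pi_0=\eta$, so assume there is none.

If $e$ or $f$ has level $\pi_i$ with $0<i<m$, its ends are joined to the same hub. One of their spokes is then in the cut and supplies at least $\eta\pi_{i-1}\ge\varepsilon\pi_i$.

Otherwise the cut divides the four runs of rising and falling nodes into two consecutive groups. It then separates two runs attached to the same hub, and so contains all the spokes of one of them. These supply $\pi_m-\pi_0\ge\eta$.

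*The lower bound.* Suppose that a protected $z$ has $|z_e|<c_e/\eta$ on every edge. Consecutive edges of levels $\pi_{i-1}$ and $\pi_i$ then differ by less than $\pi_{i-1}$, so they have the same sign. We may assume that $z$ is positive on the whole cycle. Consider the set formed by the first hub and the rising nodes. Only the two edges of level $\pi_m$ leave it, and they carry at least 2. Only the two edges of level $\pi_0$ enter it, and they carry less than 2. This is a contradiction.

### 4.3 About the network structure

Theorem 1 fails for general linear relations. Take non-sensitive cells with deviations $x_1,\dots,x_q$, sensitive cells with deviations $z_{ij}$ for $i<j$, and relations $x_i+z_{ij}=x_j$. Let all levels and tolerances be 1.

Any pair other than $\{i,j\}$ misses $i$ or $j$. Moving that one coordinate by 1 protects $z_{ij}$ and leaves the other pair's cell fixed. So both audits hold in their flow form, with $\varepsilon=1$. Yet in a protected table the $x_i$ are pairwise at least 1 apart, and so some $|z_{ij}|\ge q-1\ge\sqrt s$.

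## 5 Conclusions

For network tables whose tolerances withstand one insider, protecting all sensitive cells with a single table costs a factor $\Theta(\log s)$ per cell in the worst case, and $\Theta(\sqrt{\log n})$ in Euclidean distance. Larger losses over the outsider audit require a cut dominated by two sensitive cells, and such cuts can be found by maximum flow computations.

The insider audit is a hypothesis on the tolerances. The table we construct meets the usual CTA requirement, and we claim no further confidentiality property for it. Our constants are also far too large for direct use. It remains open whether the product $\varepsilon^{-1}\log s$ in Theorem 1(a) can be replaced by a sum.

## Appendix A. Proof of Theorem 1

For a vector $x$ on a set of arcs, let $\partial x(X)$ be its sum over the arcs leaving $X$ minus its sum over the arcs entering $X$. For a multigraph $H$, let $d_H(X)$ be the number of its edges with exactly one end in $X$. We use four classical facts, all of which have polynomial algorithms (see Schrijver 2003).

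- **(F1)** (Gale) Given $x$ and $h\ge0$ in $\mathbb R^E$, there is $g$ with $|g|\le h$ and $x+g$ a circulation if and only if $|\partial x(X)|\le h(\delta(X))$ for all $X$.
- **(F2)** Every real circulation can be rounded to an integer circulation, changing each entry by less than 1.
- **(F3)** (Lovász, Mader) If all degrees of a multigraph are even, any node can be split off completely while preserving the edge-connectivity between any two other nodes. Splitting off replaces pairs of edges $xv,vy$ by edges $xy$. It keeps the degrees even and increases no cut.
- **(F4)** (Tutte, Nash-Williams) A loopless multigraph with $m\ge2$ nodes and at least $4(m-1)$ edges has an induced subgraph on at least two nodes with four edge-disjoint spanning trees.

### A.1 Three lemmas

**Lemma 1** *Consider a graph with edge capacities, $m\ge1$ terminal nodes, and $h>0$. There is an edge set $R$ of capacity less than $mh$ with the following property: two terminals that are connected after deleting $R$ are not separated by any cut of capacity less than $h$ in the original graph.*

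*Proof.* While two terminals that are still connected are separated by such a cut, delete its edges. Each deletion increases the number of components containing terminals, so there are at most $m-1$ deletions. ∎

The next lemma extends to capacitated graphs Jaeger's (1979) covering of a 3-edge-connected graph by complements of spanning trees.

**Lemma 2** *Let $B\subseteq E$, $b\in\mathbb R_+^E$ and $h>0$. Suppose that $b(D\setminus B)\ge h$ for every cut $D$ with $1\le|D\cap B|\le2$. Call a cut poor if $b(D\setminus B)<h/12$. In polynomial time, $B$ can be colored with four colors so that every poor cut meeting $B$ contains two colors.*

*Proof.* We use induction on $|V|$. Identifying nodes preserves the hypothesis. Loops lie in no cut, so they are deleted, receiving any color if they are in $B$ and have none yet. Assume $B\ne\emptyset$, and call the $m\ge2$ ends of its edges terminals.

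*Case 1: some two terminals are separated by no poor cut.* Identify them. Every poor cut survives, and induction applies.

*Case 2: $3|B|\ge4(m-1)$.* Triple each edge of $B$. By (F4), some set $W$ of at least two terminals is spanned by four edge-disjoint trees $T_0,\dots,T_3$. Each edge of $B$ inside $W$ has only three copies, so some tree $T_i$ uses none of them. Give the edge color $i$. For every $i$, a cut that splits $W$ contains an edge used by $T_i$, whose color is not $i$. Such a cut therefore contains two colors. All other cuts are handled by contracting $W$ and applying induction.

We show that one of these cases occurs. Suppose not, and let $m'$ be the number of terminals incident with at most two edges of $B$. Then

$$m'+3(m-m')\le2|B|<8m/3,$$

so $m'>m/6$.

Apply Lemma 1 to $(V,E\setminus B)$ with capacities $b$ and threshold $h/12$. Since Case 1 fails, distinct terminals $t$ lie in distinct components $V_t$ of $(V,E\setminus(B\cup R))$. The cut $\delta(V_t)$ consists of the edges of $B$ at $t$ and some edges of $R$. The hypothesis applies to $m'$ of these cuts, and each edge lies in at most two of them. Hence $m'h\le2b(R)<mh/6$, a contradiction. ∎

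Goddyn observed that a thin spanning tree yields nearly balanced orientations. We need a version that assumes only local connectivity. It follows from an uncrossing argument with two different thresholds.

**Lemma 3** *Let $H$ be a multigraph on $V$, let $F$ be a set of non-loop arcs on $V$, and let $k>0$. Suppose that $d_H(X)\ge k$ whenever $X$ separates the ends of an arc of $F$. For every $x\in\mathbb R^F$ one can find, in polynomial time, $\hat x\in\mathbb Z^F$ with $|\hat x_e-x_e|<1$ for all $e\in F$ and*

$$|\partial(\hat x-x)(X)|\le\frac{4\tau}{k}\,d_H(X)\qquad\text{for all }X\subseteq V .$$

*Proof.* Call two nodes equivalent if no set $Y$ with $d_H(Y)<k/2$ separates them. Each arc of $F$ lies within one equivalence class. For a class $P$, let $F_P$ be its set of arcs, and put

$$\mu_P(X)=\min\{d_H(X') : X'\cap P=X\cap P\}.$$

Suppose $F_P\neq\emptyset$. Double every edge of $H$ and split off all nodes outside $P$ by (F3), discarding loops. The result is a $\lceil k\rceil$-edge-connected multigraph $H_P$ on $P$ with $d_{H_P}(X\cap P)\le2\mu_P(X)$ for all $X$. The thin tree theorem gives a tree $T_P$ on $P$ with

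$$d_{T_P}(X\cap P)\le(2\tau/k)\,\mu_P(X).$$

Regard the edges of $T_P$ as new arcs. Extend the restriction of $x$ to $F_P$ to a circulation on $F_P\cup T_P$, and round it by (F2). This defines $\hat x$ on $F_P$. The rounding error is a circulation with entries less than 1 in absolute value. So the arcs of $F_P$ contribute at most $d_{T_P}(X\cap P)$ in absolute value to $\partial(\hat x-x)(X)$.

Fix $X$, and let $\mathcal P$ be the family of classes containing an arc whose ends $X$ separates. The other classes contribute nothing, so

$$|\partial(\hat x-x)(X)|\le\frac{2\tau}{k}\sum_{P\in\mathcal P}\mu_P(X). \tag{3}$$

We claim that every nonempty family $\mathcal Q$ of classes and every $Z\subseteq V$ satisfy

$$\sum_{P\in\mathcal Q}\mu_P(Z)\le d_H(Z)+(|\mathcal Q|-1)\,k/2 . \tag{4}$$

This is clear for one class. Otherwise choose $Y$ with $d_H(Y)<k/2$ that separates two classes of $\mathcal Q$. It splits no class. We have $\mu_P(Z)=\mu_P(Z\cap Y)$ for $P\subseteq Y$, and $\mu_P(Z)=\mu_P(Z\cup Y)$ for $P$ disjoint from $Y$. By induction on these two nonempty subfamilies, the left side of (4) is at most

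$$d_H(Z\cap Y)+d_H(Z\cup Y)+(|\mathcal Q|-2)\,k/2 .$$

Submodularity bounds the first two terms by $d_H(Z)+d_H(Y)$, which proves (4).

Every $P\in\mathcal P$ has $\mu_P(X)\ge k$. So for $\mathcal Q=\mathcal P\neq\emptyset$ and $Z=X$, the last term of (4) is at most half of the left side. Hence $\sum_{P\in\mathcal P}\mu_P(X)\le2d_H(X)$, and (3) gives the lemma. ∎

### A.2 The construction

Put $K=192\tau$, $\rho=5K$ and $M=\rho^4$. For $j\in\mathbb Z$ define the block

$$B_j=\{e\in S: M^j\le p_e<M^{j+1}\}.$$

Start from the circulation $y=0$, and process the nonempty blocks in decreasing order of $j$. For part (a), any weights $w$ may be used.

**Preparing block $j$.** Put $v=\varepsilon M^j$. Apply Lemma 1 to $(V,U)$ with capacities $c$, threshold $v/(16s)$, and the ends of all sensitive edges as terminals. Let $R_j$ consist of the resulting set and all sensitive edges with $c_e<v/(8s)$. Then $c(R_j)<v/4$. Define

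$$b_f=0\quad(f\in R_j),\qquad b_f=\lfloor4n\min\{c_f/v,1\}\rfloor\quad(f\notin R_j).$$

Every $e\in B_j$ has $c_e\ge v$ by (1), and hence $b_e=4n$.

If a cut $D$ contains one or two edges of $B_j$, then $c(D\setminus B_j)\ge v$ by (1) or (2). At least $3v/4$ of this lies outside $R_j$, so $b(D\setminus B_j)\ge3n-n=2n$. Lemma 2 with $h=2n$ therefore partitions $B_j$ into color classes $F_0,\dots,F_3$.

Let $H_i$ have $b_f$ parallel copies of each edge $f\notin F_i$. A cut $\delta(X)$ that meets $F_i$ either is not poor or contains an edge of $B_j\setminus F_i$. In both cases

$$d_{H_i}(X)\ge n/6. \tag{5}$$

**The four steps of block $j$.** For $i=3,2,1,0$ in turn, put $\sigma=4M^{j+1}\rho^i$. Let $F$ be the set of $e\in F_i$ for which the current value $y_e$ is at distance less than $\sigma/4$ from $I_e$.

By (5), Lemma 3 applies to $H_i$ and $F$ with $k=n/6$ and $x\equiv1/2$. The vector $2\sigma(\hat x-x)$ has entries $\pm\sigma$. Its net flow across any set $X$ is at most $(48\tau\sigma/n)\,d_{H_i}(X)$ in absolute value. By (F1) it extends to a circulation $r$ that vanishes on $F_i\setminus F$ and has $|r_f|\le48\tau\sigma b_f/n$ outside $F_i$. Consequently

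$$|r_f|\le K\sigma\min\{c_f/v,1\}\ \text{ for all } f,\qquad r_f=0\ \text{ if } f\in R_j\text{ or }c_f<v/(4n). \tag{6}$$

Replace $y$ by whichever of $y+r$ and $y-r$ has the smaller value of $\|\cdot\|_w$. By the parallelogram law, $\|y\|_w^2$ grows by at most $\|r\|_w^2$.

There are at most $4s$ steps, and each $H_i$ has at most $4n^2$ edges. The construction thus takes polynomial time.

### A.3 The final circulation is protected

Let $e\in F_i$ belong to block $j$, and let $\sigma$ be the size of its step. The interval $I_e$ has length at most $2M^{j+1}\le\sigma/2$. If $e\notin F$, then $y_e$ is at distance at least $\sigma/4$ from $I_e$, and the step does not change it. If $e\in F$, both $y_e+\sigma$ and $y_e-\sigma$ are at distance at least $\sigma-\sigma/4-\sigma/2=\sigma/4$ from $I_e$.

The step sizes are distinct numbers of the form $4\rho^t$ with $t\in\mathbb Z$, taken in decreasing order. By (6), all later steps together change $y_e$ by at most $K\sigma/(\rho-1)<\sigma/4$. So the final value lies outside $I_e$.

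### A.4 The bounds

Put $K_1=8K\rho^7$. The four step sizes of block $j$ add up to at most $8\rho^7M^j$. So (6) gives

$$\sum_{\text{steps of block } j}|r_f|\le K_1\min\{c_f/\varepsilon,\ M^j\}. \tag{7}$$

For $\gamma\ge0$ and $\Lambda\ge1$ we have

$$\sum_{j:\,M^j\le\Lambda\gamma}\min\{\gamma,M^j\}\le(3+\log\Lambda)\,\gamma . \tag{8}$$

Indeed, the terms with $M^j\le\gamma$ add up to at most $2\gamma$, and there are at most $1+\log\Lambda$ other terms.

**Part (b).** By (6), block $j$ changes $f$ only if $M^j\le4nc_f/\varepsilon$. Hence (7) and (8) give

$$|y_f|\le\sum_{\text{all steps}}|r_f|\le K_1(3+\log4n)\,c_f/\varepsilon .$$

Each term of this sum is at most $K_1c_f/\varepsilon$. Therefore

$$\|y\|_w^2\le\sum_{\text{all steps}}\|r\|_w^2\le K_1^2(3+\log4n)\,\varepsilon^{-2}\|c\|_w^2 ,$$

and $z=y$ proves (b).

**Part (a).** We keep $y$ on $S$ and reroute it on $U$. By the definition of $R_j$, block $j$ changes a sensitive edge $e$ only if $M^j\le8sc_e/\varepsilon$. So (7) and (8) give

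$$|y_e|\le K_1(3+\log8s)\,c_e/\varepsilon\qquad(e\in S).$$

Write $x^S$ and $x^U$ for the restrictions of a vector $x$ to $S$ and $U$, extended by zero. Fix $X\subseteq V$ and put $\Gamma=c(\delta(X)\cap U)$. The contribution of block $j$ to $\partial y^S(X)$ has three properties.

1. Its absolute value is at most $sK_1M^j$, by (7) on the sensitive edges.
2. Its absolute value is at most $K_1\Gamma/\varepsilon$, by (7) and the identity $\partial r^S(X)=-\partial r^U(X)$.
3. It vanishes if $\Gamma<\varepsilon M^j/(16s)$.

To prove property 3, note that by Lemma 1 the set $X$ then separates no two terminals in the same component of $(V,U\setminus R_j)$. So some union $X'$ of these components contains exactly the same terminals as $X$. All non-sensitive edges of $\delta(X')$ lie in $R_j$, where $r$ vanishes. Thus every step of the block has $\partial r^S(X)=\partial r^S(X')=-\partial r^U(X')=0$.

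Now apply (8) with $\gamma=\Gamma/(\varepsilon s)$ and $\Lambda=16s^2$. This yields

$$|\partial y^S(X)|\le K_1(3+\log16s^2)\,\varepsilon^{-1}\,c(\delta(X)\cap U)\qquad\text{for all } X .$$

By (F1), there is a circulation $z$ that agrees with $y$ on $S$ and has $|z_f|\le K_1(3+\log16s^2)\,c_f/\varepsilon$ on $U$. It is protected because $y$ is, and this proves (a). ∎

## Appendix B. Proof of Theorem 2

Put $\kappa=128\tau\theta$. Suppose first that $\kappa>1$. With $S=E$ and $c=p=a$, dominance at most $\theta$ implies (1), and implies (2) with $\varepsilon=1-2\theta$. Since $\theta>1/(128\tau)$, Theorem 1(a) for the symmetric instance gives the bound.

Now let $\kappa\le1$, and put $\eta=\max\{\sqrt\kappa,\ \kappa\ln8n\}$. Choose $\lambda=\min\{\eta,1\}$, so that $\lambda\ge\sqrt\kappa$. Let $q_e$ be the least integer power of $1+\lambda$ that is at least $(1+\lambda)a_e$. Then

$$(1+\lambda)a_e\le q_e<(1+\lambda)^2a_e\le4a_e .$$

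Start from $y=0$, and process the distinct values $q$ of the $q_e$ in decreasing order. At value $q$, put $F=\{e:q_e=q\}$. Let $H$ have $b_f=\lfloor2n\min\{4a_f/q,1\}\rfloor$ copies of every edge $f\in E$.

If a cut $D$ meets $F$, its largest value $a^*$ exceeds $q/4$. So $\min\{4a_f/q,1\}\ge a_f/a^*$ for $f\in D$, and

$$b(D)\ge2n\,a(D)/a^*-n\ge n/\theta .$$

Apply Lemma 3 with $k=n/\theta$ and $x_e=(y_e-q)/(2q)$. Put $r=2q(\hat x-x)$ on $F$ and $r=0$ elsewhere. For $e\in F$, the number $y_e+r_e$ is an odd multiple of $q$ within $2q$ of $y_e$. It equals $\pm q$ if $|y_e|<q$.

By (F1) there is $g$ such that $r+g$ is a circulation and $|g_f|\le8\tau\theta q\,b_f/n$ for all $f$. Thus

$$|g_f|\le\frac\kappa8\min\{4a_f,q\},\qquad g_f=0\ \text{ if } q>8na_f. \tag{9}$$

Replace $y$ by $y+r+g$. Let $z$ be the final circulation.

Fix an edge $e$. The interval $(q_e,8na_e]$ contains at most $\ln(8n)/\ln(1+\lambda)\le2\ln(8n)/\lambda$ powers of $1+\lambda$. By (9), just before $q_e$ is processed,

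$$|y_e|\le\frac{\kappa\ln8n}{\lambda}\,a_e . \tag{10}$$

The vectors $g$ of that step and of all later steps change $e$ by at most

$$\frac\kappa8\,q_e\,\frac{1+\lambda}{\lambda}\le\frac\kappa\lambda\,a_e\le\lambda a_e .$$

So $z_e$ is within $\lambda a_e$ of an odd multiple of $q_e$, and $|z_e|\ge q_e-\lambda a_e\ge a_e$.

For the upper bound there are two cases.

- If $\eta\le1$, then (10) gives $|y_e|\le a_e<q_e$. The odd multiple is $\pm q_e$, and $|z_e|\le\big((1+\lambda)^2+\lambda\big)a_e\le(1+4\eta)a_e$.
- If $\eta>1$, then $\lambda=1$ and $\eta=\kappa\ln8n$. So $|z_e|\le\eta a_e+2q_e+a_e\le(9+\eta)a_e\le(1+9\eta)a_e$.

Since $\eta=O(\sqrt\theta+\theta\log2n)$, the theorem follows. ∎
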